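# Which Count Transformations Keep a Hidden Markov Model Low-Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral word embeddings apply an entrywise power, usually the square root, to co-occurrence statistics before decomposing them. Stratos, Collins and Hsu (2015) proved that every power preserves the low-rank structure of a Brown model. We determine what powers do to an arbitrary ergodic hidden Markov model (HMM), on whole sentences and in terms of log loss.

Every such model with $m$ states has an integer index $\ell\in\{0,\dots,m-1\}$. If $a\ell$ is an integer, the $a$-th power of the model is captured by a bounded number of dimensions. Otherwise no finite-rank model attains its perplexity, and sentences of length $N$ need $(\log N)^{\Theta(1)}$ dimensions. No other behavior occurs. The index is zero exactly when the language has an unambiguous HMM, which gives a converse to the invariance of Brown models.

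## 1 Introduction

Taking square roots of counts greatly improves word embeddings computed by canonical correlation analysis (CCA). Stratos et al. (2015) asked which transformations can be justified, and gave an answer for the model of Brown et al. (1992), where each word belongs to one hidden class. There, every entrywise power of the CCA matrix reveals the same classes. The reason is that each probability is a single product of parameters, and powers respect products.

Real words belong to several classes. Probabilities then become sums over hidden paths, and the argument fails. Does the conclusion fail too? Which models survive which powers? If a model does not survive, how many extra dimensions does the transformation cost?

This paper answers these questions for all ergodic HMMs and all positive exponents (Theorem 4.1). We work with whole sentences, since the number of hidden paths grows with length. The lower bound applies to every low-rank distribution, including time-varying HMMs and models with signed parameters.

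We also obtain the same dichotomy for the singular values of the transformed CCA matrix of phrases (Theorem 4.2). One ambiguous word can destroy exact invariance for every non-integer exponent. Even so, the singular values always decay at a stretched exponential rate, which supports low-rank truncation well beyond Brown models.

## 2 Notation

The vocabulary $\Sigma$ is finite, and $|w|$ is the length of a string $w$. We write $\|M\|$ for the sum of the absolute entries of $M$, and $M^{\langle a\rangle}$ for its entrywise power. A matrix is *within $\delta$ of rank $d$* if changing each entry by at most $\delta$ makes its rank at most $d$. The *Hankel matrix* of a function $F$ on strings is $(F(xy))_{x,y}$.

The positive constants $c,C$ may change from line to line. They depend only on the model and the exponent $a$, as do the constants in $\lesssim$, $\asymp$ and $O(\cdot)$.

## 3 Background in HMMs

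### 3.1 Models

An HMM with $m$ states consists of nonnegative $m\times m$ matrices $T_\sigma$, $\sigma\in\Sigma$, whose sum $T$ is row-stochastic, together with a stationary distribution $\pi$ of $T$. A string $w=\sigma_1\dots\sigma_N$ has probability
$$p(w)=\pi T_w\mathbf 1,\qquad T_w:=T_{\sigma_1}\cdots T_{\sigma_N}.$$
The usual parametrization by emission probabilities is the case $T_\sigma=T\operatorname{diag}(o(\sigma|\cdot))$.

**Assumption 3.1** (Ergodicity). *Some power $T^{k_0}$ has only positive entries.*

Under this assumption,
$$p(w)\asymp\|T_w\|,\qquad p(ww')\lesssim p(w)p(w')\lesssim\sum_{|v|=k_0}p(wvw').\tag{1}$$

An HMM is *unambiguous* if, for each string and each pair of end states, at most one path of positive probability emits that string. Brown models and $n$-gram models are unambiguous.

### 3.2 Rank after a power transformation

For $a>0$, define the transformed distribution on $\Sigma^N$ by
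$$P_N(w):=p(w)^a/Z_N,\qquad Z_N:=\sum_{|w|=N}p(w)^a .$$
Eq. (1) gives
$$Z_{N+N'}\asymp Z_NZ_{N'}.\tag{2}$$

A distribution $q$ on $\Sigma^N$ has *rank at most $d$* if $(q(xy))_{|x|=t,\,|y|=N-t}$ has rank at most $d$ for every $t$. All $d$-state HMMs and $d$-dimensional weighted automata have this property. We study
$$\operatorname{Loss}_N(a,d):=\inf_{\operatorname{rank}q\le d}\mathrm{KL}(P_N\,\|\,q).$$
Dividing by $N$ gives the excess log perplexity of the best rank-$d$ model.

Bounded changes of the target matter little. Since $\mathbf E_P\log^+(P/q)\le \mathrm{KL}(P\|q)+1$,
$$P'\lesssim P\quad\Longrightarrow\quad \mathrm{KL}(P'\|q)\lesssim \mathrm{KL}(P\|q)+1.\tag{3}$$

## 4 The effect of a power transformation

### 4.1 Log loss

**Theorem 4.1.** *Let $p$ be an $m$-state HMM satisfying Assumption 3.1. There is an integer $\ell\in\{0,\dots,m-1\}$, the* index *of $p$, such that the following holds for every $a>0$.*

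1. *If $a\ell\in\mathbb Z$, there is a $d$ with $\operatorname{Loss}_N(a,d)\le C$ for all $N$.*
2. *If $a\ell\notin\mathbb Z$, then for all $N\ge1$ and $d\ge2$,*
$$N e^{-d^{C}}-1\;\le\;\operatorname{Loss}_N(a,d)\;\le\; C+CN e^{-c\,d^{1/(4m)}}.$$

*Moreover, $\ell=0$ if and only if $p$ is generated by some unambiguous HMM, possibly with a different number of states.*

Thus the rank needed to keep the total loss below a large constant is either bounded or $(\log N)^{\Theta(1)}$. In the second case, excess log perplexity $\varepsilon$ on long texts requires rank $(\log 1/\varepsilon)^{\Theta(1)}$.

Call $a$ *exact* if $a\ell\in\mathbb Z$. A language with no unambiguous HMM has a smallest exact exponent $1/\ell$, and the others are its multiples. A single exact exponent that is irrational, or whose reduced denominator is at least $m$, forces an unambiguous HMM to exist.

### 4.2 The spectrum of the CCA matrix

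For strings $x,y$ of length $N$ and positive probability, let
$$\Omega_{x,y}:=p(xy)/\sqrt{p(x)p(y)}.$$
This is the CCA matrix between a phrase and its right context. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Omega^{\langle a\rangle}$.

**Theorem 4.2.** *Assume in addition that some $T_w$ has rank one, as happens when some word is emitted by only one state. If $a\ell\in\mathbb Z$, then $\sigma_{d+1}/\sigma_1\le Ce^{-cN}$ for some fixed $d$. Otherwise, for all $d\ge2$ and $N\ge d^C$,*
$$e^{-d^C}\le\sigma_{d+1}/\sigma_1\le Ce^{-c\,d^{1/(2m)}}.$$

The proofs are given in Appendices A–E.

## 5 Where the index comes from

We first replace $p$ by a function $F(w)=\alpha T_w\beta$ with suitable boundary vectors. A good rank-$d$ model of $P_N$ yields a good rank-$d$ approximation to the Hankel matrix of $F^a$ (Appendix A).

Next we repeat a substring. The sequence $F(xu^ny)$ is an exponential polynomial in $n$. A complex zero of multiplicity $e$ with $ae\notin\mathbb Z$ becomes a branch point of its $a$-th power. We turn this obstruction into a lower bound on the distance from rank $d$, with no Diophantine assumption on the parameters (Appendix B).

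The index is the greatest common divisor of such multiplicities, taken over the Zariski closure of the matrices $T_w$. We show that there is no other obstruction: roots along repeated substrings assemble into a finite-rank root of $F$ (Appendix C). A theorem of Schinzel on sparse polynomials supplies the uniformity needed to pass to the closure.

The upper bound compresses $\sqrt{P_N}$ and squares the result (Appendix D).

## 6 Related work

Atzmon and Pinkus (2003) characterize the entrywise functions that keep the rank of *every* low-rank matrix bounded. We fix one model and ask which powers it tolerates.

The closest result is due to Bell and Smertnig (2021). If a function on strings and its reciprocal on its support both have finite Hankel rank, then an unambiguous weighted automaton computes it. We use this to identify the case $\ell=0$. Repeated substrings are used to test unambiguity by Jecker et al. (2024) and in arXiv:2612.22120. These works concern exact representations. Our classification covers all positive exponents, including fractional roots, and bounds the approximation error.

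The limits of $P_N$ are the matrix equilibrium states of Feng and Lau (2002); see also Morris (2018). In language modeling, $P_N$ is called the power distribution (Karan and Du, 2025). Theorem 4.1 says when a finite-rank model can attain its perplexity. Finite matrix product representations of $\sqrt p$ have been built from deterministic models (Yang et al., 2018), and Sundar and Elliott (2026) treat other HMMs by enlarging the output alphabet.

Three of our tools adapt known ideas. Lemma A.1 is a standard minimal-rank argument for matrix products. The step that locates a zero in Lemma B.2 is a variant of a theorem of Ritt (1929). Lemma C.1 follows the method of Hrushovski et al. (2018).

## 7 Examples

### 7.1 One ambiguous word

Take a Brown model with positive transition probabilities. Add one word $u$ emitted by exactly two states $h,h'$, where $T_{hh}T_{h'h'}\ne T_{hh'}T_{h'h}$. Then $\ell=1$, so only integer powers are exact.

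To see this, use a word emitted only by $h$ as the string $s$ of Lemma A.1. Then $F(u^n)$ is proportional to $(B^{n+1})_{hh}$, where $B$ is the restriction of $T_u$ to $\{h,h'\}$. Since $B$ is positive and invertible,
$$F(u^n)=c_1\lambda_1^n+c_2\lambda_2^n,\qquad c_1c_2\ne0,\quad 0<|\lambda_2|<\lambda_1.$$
This binomial has no repeated factor, so Lemmas B.2 and A.2 rule out every non-integer $a$.

### 7.2 Every index occurs

Let $p$ be the preceding model with two states. The $k$-th symmetric powers of its matrices are nonnegative, have size $k+1$, and have a positive sum. Normalizing by the Perron root and vector of that sum gives an HMM with $p'(w)\asymp\kappa^{|w|}p(w)^k$ for some $\kappa>0$.

By Eq. (3), $a$ is exact for $p'$ if and only if $ka\in\mathbb Z$. So $p'$ has index $k$, and the bound $\ell\le m-1$ is sharp.

## 8 Conclusion

One integer governs how an ergodic HMM responds to power transformations. Invariance under all powers characterizes the languages with unambiguous HMMs, and every inexact power costs polylogarithmically many dimensions.

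The exponents in our upper and lower bounds do not match, and the constants depend on the model. The results also concern population statistics. Combining them with the variance reduction studied by Stratos et al. (2015) remains open.

## A Reduction to a Hankel matrix

**Lemma A.1.** *There are a string $s$, numbers $\rho>0$ and $\theta\in(0,1)$, a matrix $E$, and nonzero nonnegative vectors $\alpha,\beta$ such that, with $F(w):=\alpha T_w\beta$,*
$$\|\rho^{-n}T_s^n-E\|\lesssim\theta^n,\qquad \alpha T_wE=F(w)\,\alpha .$$
*If some $T_w$ has rank one, we may take any $s$ for which $T_s$ has rank one and positive trace. Then $T_s=\rho\beta\alpha$.*

*Proof.* Let $\mathcal S$ be the Euclidean closure of the nonnegative multiples of the matrices $T_w$, $|w|\ge1$. It is a semigroup. Let $M\in\mathcal S$ be a nonzero element of least rank $r$.

Since $\operatorname{tr}(MT^{k_0})>0$, some $MT_v$ has a positive diagonal entry. All its powers have rank $r$, so it has exactly $r$ nonzero eigenvalues. By approximation, some $T_w$ has $r$ nonzero eigenvalues larger in modulus than all its others.

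Put $s=w^{m!}$. By Perron–Frobenius, the only eigenvalue of $T_s$ of maximal modulus is its spectral radius $\rho$. The corresponding spectral projection $E$ has rank at most $r$. The normalized powers of $T_s$ converge to a nonzero multiple of $(T_s-\rho I)^jE$, where $j+1$ is the size of the largest Jordan block for $\rho$. Minimality of $r$ forces $j=0$ and $\operatorname{rank}E=r$. This proves the first claim.

Every nonzero element of $E\mathcal SE$ is invertible on the row space of $E$. On the compact set of such elements of norm one, the determinant on that space is bounded away from zero. Hence the elements whose determinant has modulus one form a compact semigroup of invertible maps, which is a group $\mathcal K$.

Let $H$ be the Haar average of $\mathcal K$, and set $\alpha=\mathbf 1^\top H$ and $\beta=H\mathbf 1/(\mathbf 1^\top H\mathbf 1)$. Both vectors are fixed by $\mathcal K$, and $\alpha\beta=1$. Since $ET_wE$ is a scalar multiple of an element of $\mathcal K$, the vector $\alpha T_wE$ is a multiple of $\alpha$. Multiplying by $\beta$ identifies the scalar as $F(w)$.

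If $T_w$ has rank one, so does some $T_{wv}$ with positive trace. For any such $s$ we have $T_s=\rho E$, $\mathcal K=\{E\}$ and $E=\beta\alpha$. □

Assumption 3.1 gives
$$F(w)\lesssim p(w)\asymp\sum_{|v|=|v'|=k_0}F(vwv').\tag{4}$$
Hence $Z'_N:=\sum_{|w|=N}F(w)^a\asymp Z_N$ for $N\ge2k_0$.

**Lemma A.2.** *Let $N\ge C$, $1\le L\le\sqrt N$, and $\varepsilon:=(\operatorname{Loss}_N(a,d)+1)/N\le1/2$. Then $(F(xy)^a)_{|x|,|y|\le L}$ is within $C^L\varepsilon^{c}$ of rank $d$.*

*Proof.* Let $P'=F^a/Z'_N$ on $\Sigma^N$. By Eq. (3), some $q$ of rank at most $d$ has $\mathrm{KL}(P'\|q)\lesssim\varepsilon N$. Put $n=\lceil c_0\log(1/\varepsilon)\rceil$ for a small constant $c_0$, and $M=L+n|s|$.

By the chain rule, there is a cut $t\in[N/3,2N/3]$ at which the conditional divergence of the next $M$ words, given the first $t$, is $O(M\varepsilon)$. Pinsker's inequality gives, for the prefix probabilities and every $|\zeta|\le M$,
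$$\sum_{|\xi|=t}\big|P'(\xi\zeta)-P'(\xi)q(\zeta|\xi)\big|\lesssim\sqrt{M\varepsilon}.$$
The matrix $(P'(\xi)q(\zeta|\xi))$ has rank at most $d$. Add its rows over all $\xi$ ending in $s^nx$, and take $\zeta=ys^n$. It follows that
$$H_{x,y}:=\frac1{Z'_N}\sum_{|x'|=t_x,\ |y'|=t'_y}F(x's^nxys^ny')^a$$
is within $O(\sqrt{M\varepsilon})$ of rank $d$, where $t_x=t-|s^nx|$ and $t'_y=N-t-|ys^n|$.

By Lemma A.1,
$$F(x's^nxys^ny')=\rho^{2n}\big[F(x')F(xy)F(y')+O(\theta^n)\,p(x')p(y')\big].$$
Therefore
$$H_{x,y}=\frac{\rho^{2na}Z'_{t_x}Z'_{t'_y}}{Z'_N}\Big[F(xy)^a+O\big(\theta^{n\min(a,1)}\big)\Big].$$
The prefactor is a row scaling times a column scaling, and it is at least $C^{-(n+L)}$ by Eq. (2). Dividing by it leaves the error $O(\theta^{n\min(a,1)})+C^{n+L}\sqrt\varepsilon$. This is at most $C^L\varepsilon^c$ when $c_0$ is small. □

## B Repeating a substring

An *exponential polynomial* is a function $\sum_jA_j(z)e^{\mu_jz}$, or a sequence $\sum_jA_j(n)\lambda_j^n$ with roots $\lambda_j\ne0$, where the $A_j$ are polynomials. Its *order* is $\sum_j(1+\deg A_j)$.

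Sequences with roots in a finitely generated torsion-free group $\Gamma\cong\mathbb Z^k$ form the unique factorization domain $\mathbb C[z,X_1^{\pm1},\dots,X_k^{\pm1}]$. Factors and multiplicities refer to this ring.

The eigenvalues of any $T_u$ generate an extension of degree at most $m!$ of one finitely generated field. The roots of unity in such extensions have bounded order. So we can fix a multiple $\omega$ of $m!$ such that, for every $u$, the nonzero eigenvalues of $T_u^\omega$ generate a torsion-free group $\Gamma$.

A *pumping sequence* is a nonzero sequence
$$f(n)=F(xu^{\omega n}y),\qquad n\ge1.$$
It is an exponential polynomial of order at most $m$.

First we express derivatives through samples.

**Lemma B.1.** *Let $K\ge1$, and let $\mu_1,\dots,\mu_M$ satisfy $|\operatorname{Re}\mu_k|\le\Lambda$ and $|\operatorname{Im}\mu_k|\le1/K$. For each $i$ there are weights with $\sum_\nu|b_{i\nu}|\le e^{3(\Lambda K+1)(M+i)}$ such that*
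$$\phi^{(i)}(z)=\sum_{\nu=0}^{M-1}b_{i\nu}\,\phi(z+K\nu)\qquad\text{whenever }\ \prod_k(\partial-\mu_k)\phi=0.$$

*Proof.* Take the coefficients of the Hermite interpolant of $(K^{-1}\operatorname{Log}t)^i$ at the nodes $e^{K\mu_k}$. The identity holds because translation by $K$ is $e^{K\partial}$.

The nodes lie in the convex set $\{\operatorname{Re}t\ge e^{-\Lambda K}/2,\ |t|\le e^{\Lambda K}\}$. By the Hermite–Genocchi formula and Cauchy's estimate, the $k$-th divided difference is at most $(\Lambda K+3)^i(4e^{\Lambda K})^k$. The absolute coefficients of the $k$-th Newton polynomial sum to at most $(2e^{\Lambda K})^k$. Summing over $k<M$ gives the bound. □

We detect rank through the matrix $\mathcal W[G](z):=(G^{(i+j)}(z))_{0\le i,j\le d}$. Write $(\kappa)_k$ for the falling factorial. Since $(\kappa)_{i+j}=(\kappa)_i(\kappa-i)_j$, Vandermonde's formula gives, for fixed $\kappa\notin\{0,1,2,\dots\}$,
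$$\big|\det\big((\kappa)_{i+j}\big)\big|=\prod_{k=0}^dk!\,|(\kappa)_k|\ge C^{-d^2}.\tag{5}$$
If the entries of $\mathcal W$ are at most $(2d)!\,n^C$ and $\mathcal W$ is within $\delta$ of rank $d$, expanding the determinant gives
$$\delta\ge|\det\mathcal W|\,(dn)^{-Cd^2}.\tag{6}$$

**Lemma B.2.** *Suppose a pumping sequence $f$ has an irreducible factor of multiplicity $e$ with $ae\notin\mathbb Z$. Then for all large $d$, the matrix $(f(i+j)^a)_{1\le i,j\le d^C}$ is not within $e^{-d^C}$ of rank $d$.*

*Proof.* In the graph of $T_u^\omega$, keep the states on paths from the support of $\alpha T_x$ to that of $T_y\beta$. Each strongly connected block is primitive or zero. The largest remaining Perron root therefore occurs in $f$ and strictly dominates its other roots. After scaling rows and columns, we may assume
$$f(n)=A(n)+\sum_\lambda A_\lambda(n)\lambda^n,\qquad0<|\lambda|<1,$$
where $A$ is real with positive leading coefficient.

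For large $n$, the binomial series gives
$$f(n)^a=\sum_\gamma R_\gamma(n)\gamma^n.\tag{7}$$
Here $\gamma$ ranges over products of the $\lambda$'s, and each $R_\gamma$ is a polynomial times $A^{a-k}$ for some integer $k$. Only finitely many $\gamma$ exceed any given positive modulus.

Suppose (7) were a finite sum $G$ with polynomial coefficients. The series converges absolutely on an open set of values of $(z,X_1,\dots,X_k)$, so $f\,\mathrm dG=aG\,\mathrm df$ identically. The given factor would then have multiplicity $ae$ in $G$, which is impossible. Two cases remain.

**Case 1: some $R_\gamma$ is not a polynomial.** Choose such a $\gamma_0$ of largest modulus, and put $R=R_{\gamma_0}$. The terms of larger modulus have bounded Hankel rank. Subtracting them and dividing by $\gamma_0^n$, it suffices to treat
$$R(n)+\sum_\zeta\tilde R_\zeta(n)\zeta^n+O(e^{-cn}),\tag{8}$$
with finitely many $\zeta\ne1$ on the unit circle and $\tilde R_\zeta=R_{\gamma_0\zeta}$.

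At some zero $z_0$ of $A$ we have $R=(z-z_0)^\kappa U$, with $U$ holomorphic, $U(z_0)\ne0$ and $\kappa\notin\{0,1,\dots\}$. Otherwise $R$ would be entire of polynomial growth. Also,
$$\det\mathcal W[R]=A^{(d+1)(a-k-d)}D$$
for a polynomial $D$ of degree $O(d^2)$. By Eq. (5), the first nonzero Taylor coefficient of $D$ at $z_0$ has modulus at least $C^{-d^2}$.

Put $M=d^3$. By Lagrange interpolation, $|D(n)|\ge d^{-Cd^2}$ at some integer $n\in[M^3,2M^3]$. By Eq. (6), $\mathcal W[R](n)$ is not within $d^{-Cd^2}$ of rank $d$.

Let $V(t)=\prod_\zeta(t-\zeta)$. For $i\le d$, let $\sum_\nu b_{i\nu}t^\nu$ be $V^M$ times the Taylor polynomial at $1$, of degree $M-1$, of $V^{-M}\operatorname{Log}^it$. It has degree $O(M)$, and $\sum_\nu|b_{i\nu}|\le C^M$. As a combination of shifts, it differentiates polynomials of degree below $M$ exactly $i$ times, and it annihilates their products with each $\zeta^n$.

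On the window $n+O(M)$, drop the error term in (8) and replace $R,\tilde R_\zeta$ by their Taylor polynomials of degree $M-1$ at $n$. Cauchy's estimate on the disc of radius $n/2$ bounds the change by $n^{-M/2}$.

Now suppose the Hankel matrix of (8) is within $\delta$ of rank $d$. Applying the weights to its rows and columns shows that $\mathcal W[R](n)$ is within $C^M(\delta+n^{-M/2})$ of rank $d$. Hence $\delta\ge e^{-Cd^3}$.

**Case 2: all $R_\gamma$ are polynomials, and infinitely many are nonzero.** For an integer $r\ge0$ and a homomorphism $\psi:\Gamma\to\mathbb R$ with all $|\psi(\lambda)|\le1$, define
$$\chi_z(\gamma)=(\gamma/|\gamma|)^r\,|\gamma|^z\,e^{\mathrm i\psi(\gamma)(z-r)},$$
$$\hat f(z)=A(z)+\sum_\lambda A_\lambda(z)\chi_z(\lambda),\qquad G_J(z)=\sum_{|\gamma|\ge e^{-J}}R_\gamma(z)\chi_z(\gamma).$$
For $J\ge2$, the exponential polynomial $G_J$ has order $J^{O(1)}$.

Suppose $\operatorname{Re}z\ge C\log(2+|z|)$, and either $\psi=0$ or $|\operatorname{Im}z|\le1$. Then $|A_\lambda\chi_z(\lambda)/A|\le|\lambda|^{\operatorname{Re}z/2}/(2m)$. Since $\chi_z$ is multiplicative, the binomial series gives
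$$|\hat f(z)^a-G_J(z)|\lesssim|A(z)|^ae^{-J\operatorname{Re}z/2}.\tag{9}$$

*Step 1: for $\psi=0$ and some $r$, the function $\hat f$ has a zero of multiplicity $e_0$ with $ae_0\notin\mathbb Z$.*

Suppose not. Then $\hat f^a$ is entire for every $r$. The Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1) states that an entire function is the Laplace transform of a distribution supported in $[t_1,t_2]$ exactly when it is bounded by a polynomial in $|z|$ times $\max_je^{-t_j\operatorname{Re}z}$.

For $\hat f^a$, the support lies in $[0,\Lambda_0]$, where $\Lambda_0=a\max_\lambda\log(1/|\lambda|)$. For $\hat f^a-G_J$ with $J>2\Lambda_0$, it lies in $[J/2,J]$. Indeed, the required bound is (9) where that estimate applies. Elsewhere it holds for the two terms separately, with a polynomial factor depending on $J$.

So the distribution corresponding to $G_J$ vanishes on $(\Lambda_0,J/2)$. Since $J$ is arbitrary, $\sum_{|\gamma|=t}R_\gamma\cdot(\gamma/t)^r=0$ for every $t<e^{-\Lambda_0}$ and every $r$. By Vandermonde, all these $R_\gamma$ vanish, a contradiction. Fix such an $r$ and such a zero $z_0$. Note that $e_0<m$, because $\hat f$ has order at most $m$.

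*Step 2: choosing a progression.*

Let $J\ge d^3$. Apply Dirichlet's simultaneous approximation theorem to the arguments of a basis of $\Gamma$. It gives an integer $1\le K\le(CJ)^m$ and a homomorphism $\psi$ such that:

- $e^{\mathrm iK\psi(\gamma)}=(\gamma/|\gamma|)^K$ on $\Gamma$;
- $|\psi(\lambda)|\lesssim1/J$;
- $|\psi(\gamma)|\le1/K$ for every product $\gamma$ of the $\lambda$'s with $|\gamma|\ge e^{-J}$.

Use this $\psi$ from now on. Then $\hat f(n)=f(n)$ for $n\equiv r\pmod K$.

*Step 3: a large determinant near $z_0$.*

Write $(\hat f^a)^{(k)}=\hat f^{a-k}Q_k$, where $Q_k$ is homogeneous of degree $k$ in $\hat f$ and its derivatives. Then
$$\det\mathcal W[\hat f^a]=\hat f^{(d+1)(a-d)}D,\qquad D:=\det(Q_{i+j}).$$

By Hurwitz's theorem, for large $d$ we have $\hat f=U\prod_{i\le e_0}(z-z_i)$ on a fixed disc around $z_0$, with $|U|\asymp1$ and all $z_i$ near $z_0$. Put $\eta=e^{-d^3}$. For one of the radii $\varrho=\eta^{2j}$, $1\le j\le m^2$, no distance between these zeros lies in $(\eta\varrho,\varrho/\eta)$.

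The zeros thus split into clusters, and some cluster has size $e_1$ with $ae_1\notin\mathbb Z$. Taking $z_1$ in that cluster,
$$\hat f(z_1+\varrho t)=b\,t^{e_1}(1+O(\eta))\quad\text{for }|t-1|\le\tfrac12,\qquad |b|\gtrsim\varrho^{e_0}.$$
Cauchy's estimate gives
$$Q_k(z_1+\varrho)=(b/\varrho)^k\big[(ae_1)_k+O(\eta C^kk!)\big].$$
The errors change the determinant of the bracketed terms by at most $\eta e^{O(d^2\log d)}$. By Eq. (5), $|D(z_1+\varrho)|\ge e^{-Cd^5}$.

*Step 4: moving to an integer.*

The function $D$ is an exponential polynomial of order $M_0=d^{O(1)}$. Its exponents $\mu_k$ have modulus $O(d^2)$ and imaginary part at most $1/K$ in absolute value. The vector
$$\big(D,\ (\partial-\mu_1)D,\ (\partial-\mu_2)(\partial-\mu_1)D,\ \dots\big)$$
solves a first-order linear system whose matrix has operator norm $O(d^2)$.

Let $n_0\ge KM_0$ be large, with $n_0\equiv r\pmod K$. Integrating the system shows that some derivative of $D$ at $n_0$, of order below $M_0$, has modulus at least $e^{-d^Cn_0}$. By Lemma B.1, a bound of the same form holds for $|D(n)|$ at some $n\equiv r$ in $[n_0,2n_0]$. By Eq. (6),
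$$\mathcal W[\hat f^a](n)\ \text{ is not within }\ e^{-d^{C_1}n_0}\ \text{ of rank }d,\tag{10}$$
where $C_1$ is independent of $J$ and $n_0$.

*Step 5: comparison with the samples.*

Set $J=d^{C_1+1}$ and apply Lemma B.1 to $G_J$ for $i\le d$. Choose $n_0=d^{O(1)}$ so large that each set of weights has absolute sum at most $e^{n_0}$. We have
$$G_J^{(i+j)}(n)=\sum_{\nu,\nu'}b_{i\nu}b_{j\nu'}\,G_J(n+K\nu+K\nu').$$
By Eq. (9), $|\hat f^a-G_J|\le\tau:=e^{-Jn_0/3}$ when $\operatorname{Re}z\ge n_0-1$ and $|\operatorname{Im}z|\le1$.

If the Hankel matrix of $f^a$ is within $\delta$ of rank $d$, then $\mathcal W[\hat f^a](n)$ is within $e^{2n_0}(\delta+\tau)+(2d)!\,\tau$ of rank $d$. Comparing with (10) gives $\delta\ge e^{-d^C}$. All indices used are $d^{O(1)}$. □

## C The index

Let $\mathcal M\subseteq\mathbb C^{m\times m}$ be the Zariski closure of the matrices $T_w$, including the identity. It is a monoid. A *flow* is a map $h$ from $(\mathbb C,+)$ or $(\mathbb C^\times,\cdot)$ into $\mathcal M$ that turns the group operation into matrix multiplication. Its entries must be polynomials in the first case and Laurent polynomials in the second.

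Consider all nonzero functions
$$\varphi(t)=\alpha X h(t)Y\beta,\qquad X,Y\in\mathcal M,\quad h\text{ a flow}.$$
**Define $\ell$ as the greatest common divisor of the multiplicities of their zeros, with $\ell=0$ if there are none.** In the variable $t$ or $\log t$, each $\varphi$ is an exponential polynomial of order at most $m$. Hence $\ell\le m-1$.

A *chart* is a map $\Pi(t_1,\dots,t_k)=X_0h_1(t_1)X_1\cdots h_k(t_k)X_k$, with $X_i\in\mathcal M$ and flows $h_i$. Call a set *tame* if the images of finitely many charts cover it. Finite unions and products of tame sets are tame.

**Lemma C.1.** *The set of all $T_w$ is tame.*

*Proof.* For an idempotent $E\in\mathcal M$, let $\mathcal G_E$ consist of the elements of $E\mathcal ME$ with the same rank as $E$. It is a Zariski-closed subsemigroup of a general linear group, and hence an algebraic group. Its identity component is generated by copies of $\mathbb C$ and $\mathbb C^\times$, so it is a product of finitely many of them (Humphreys, 1975, §7.5). Thus $\mathcal G_E$ is tame.

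We use downward induction on the rank $r$, the case $r=0$ being trivial. Cut a string of rank $r$ greedily into shortest nonempty pieces of rank $r$. The remainder is empty or has larger rank. Each piece is one word appended to a string that is empty or has larger rank. So the set $\mathcal B$ of matrices of all such pieces is tame.

Draw an edge $B\to B'$ in $\mathcal B$ when $\operatorname{rank}BB'=r$. Products of rank $r$ correspond to paths. Given rank factorizations $B=L_BR_B$, edges are the nonzero entries of $(\det R_BL_{B'})_{B,B'}$. By Cauchy–Binet, this matrix has rank at most $2^m$.

Choosing one edge in each cyclic strongly connected component gives a triangular submatrix with nonzero diagonal. So there are at most $2^m$ such components. Choosing every second edge at which a path changes component also gives such a submatrix. So a path changes component at most $2^{m+1}$ times. It remains to treat products $Z=B\cdots B'$ along paths within one cyclic component.

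Fix a cycle in that component. Its product is invertible on its own range. The Zariski closure of its powers therefore contains an idempotent $E$ with the same range and kernel.

By strong connectivity, there are $X,X'\in\mathcal M$ such that $BXE$ and $EX'B'$ have rank $r$. They can be chosen from a fixed finite set, because each condition is the nonvanishing of a linear function of the $r$-th exterior power of $X$ or $X'$. Comparing column and row spaces gives
$$Z=BX\,G\,X'B'$$
for some matrix $G=EGE$ of rank $r$.

Choose $Y,Y'\in\mathcal M$ with $EYB$ and $B'Y'E$ of rank $r$. Then
$$EYZY'E=(EYBXE)\,G\,(EX'B'Y'E).$$
The left side and both bracketed factors lie in $\mathcal G_E$, so $G$ does too. The set of all such $Z$ is therefore tame. □

**Lemma C.2.** *If $a\ell\in\mathbb Z$, then $F^a$ has finite Hankel rank. If $\ell=0$, the rows and columns of the Hankel matrix of $F$ split into finitely many classes so that every block has rank at most one.*

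*Proof.* Cover the $T_w$ by finitely many charts. For two of them, consider the Laurent polynomial
$$\Phi(t,t')=\alpha\Pi(t)\Pi'(t')\beta.$$
We may assume it is nonzero. Suppose an irreducible factor has multiplicity $e$. At a general point of its zero set, some coordinate line is transversal. On that line, $\Phi$ is one of the functions $\varphi$ and has a zero of multiplicity $e$. So $\ell$ divides $e$.

If $\ell=0$, there is no such factor. Then $\Phi$ is a monomial, and both claims follow.

If $\ell\ge1$, then $\Phi$ is a monomial times an $\ell$-th power. Replacing each multiplicative coordinate by its $\ell$-th power, we may write $\Phi=S^\ell$. The Laurent polynomial $S(t,t')$ is a finite sum of products of a function of $t$ and a function of $t'$.

It remains to match $S$ with the nonnegative root. Partition the parameters $t$ for which $\alpha\Pi(t)$ is real and nonnegative according to the support of that vector. These sets are semialgebraic, so they have finitely many connected components. Do the same for $\Pi'(t')\beta$.

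On a product of two components, $\Phi$ is either identically zero or everywhere positive. In the second case, $S/\Phi^{1/\ell}$ is a continuous root of unity, hence constant. So the Hankel matrix of $F^{1/\ell}$ consists of finitely many blocks of finite rank. Its positive integer entrywise powers also have finite rank. □

For the converse we use the theorem of Schinzel (1987): *if $S$ is a complex polynomial and $S^k$ has at most $m$ terms, then the number of terms of $S$ is bounded in terms of $m$ and $k$.* It extends to Laurent polynomials in several variables by substituting widely separated powers of one variable.

**Lemma C.3.** *If $a\ell\notin\mathbb Z$, some pumping sequence has an irreducible factor whose multiplicity $e$ satisfies $ae\notin\mathbb Z$.*

*Proof.* Suppose none does. Let $k$ be the reduced denominator of $a$, or any positive integer if $a$ is irrational. Every pumping sequence is then a monomial times a $k$-th power. It has at most $m$ terms and degree below $m$ in $n$. By Schinzel's theorem, it is the $k$-th power of an exponential polynomial of order at most some $R=R(m,k)$.

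Fix $N$. Consider the triples $(X,U,Y)\in\mathcal M^3$ for which there are numbers $s_n$ with
$$s_n^k=\alpha XU^{\omega n}Y\beta\quad(1\le n\le2N),\qquad\operatorname{rank}(s_{i+j})_{1\le i,j\le N}\le R.$$
Forgetting the $s_n$ is a finite morphism, so this set is Zariski closed. It contains every $(T_x,T_u,T_y)$, so it equals $\mathcal M^3$. By König's lemma, every triple has an infinite sequence of such roots with finite Hankel rank. That sequence is eventually an exponential polynomial.

Apply this to $\varphi(t)=\alpha Xh(t)Y\beta$, with $U=h(1)$ for an additive flow and $U=h(2)$ for a multiplicative one. Restrict $n$ to multiples of a suitable $j$, so that all the roots involved generate a torsion-free group. In the resulting Laurent ring, $\varphi(V)$ is a $k$-th power, where $V$ is $\omega jz$ or a nonconstant monomial.

For distinct zeros $t_0$ of $\varphi$, the elements $V-t_0$ are squarefree, pairwise coprime nonunits. Hence $k$ divides every multiplicity, so $k\mid\ell$. If $a$ is irrational, this forces $\ell=0$. In either case $a\ell\in\mathbb Z$, a contradiction. □

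## D Low-rank approximation

**Lemma D.1.** *Let $u_x,v_y\in\mathbb R^m$ be finitely many nonnegative vectors, $\theta>0$ and $0<\delta\le1/2$. The matrix $(\langle u_x,v_y\rangle^\theta)$ has an approximation of rank $O(\log1/\delta)^{2m}$ with relative Frobenius error at most $\delta$. The implied constant depends only on $m$ and $\theta$.*

*Proof.* Discard coordinates on which every $v_y$ vanishes, and rescale the others so that $\sum_yv_{y,h}^{2\theta}=1$. We approximate each nonzero row separately, normalized so that $\max_hu_h=1$. Its Euclidean norm is then at least one.

Adding $\eta$ to each coordinate of $u$ changes the row by $O(\eta^{\min(\theta,1)})$ in norm. Choose $\log(1/\eta)=O(\log1/\delta)$ to make this at most $\delta/2$.

Round each coordinate up to a power of two, obtaining one of $O(\log1/\delta)^m$ vectors $u^*$. For $v\ne0$,
$$\langle u,v\rangle^\theta=\langle u^*,v\rangle^\theta(1-t)^\theta,\qquad t=\frac{\langle u^*-u,v\rangle}{\langle u^*,v\rangle}\in[0,\tfrac12].$$
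Truncating the binomial series at degree $k=O(\log1/\delta)$ costs at most $\delta/2$ in norm. For fixed $u^*$, the result is a polynomial of degree $k$ in $u$, so it has rank at most $(k+1)^m$. □

**Lemma D.2.** *For every $a>0$, we have $\operatorname{Loss}_N(a,d)\le C+CNe^{-cd^{1/(4m)}}$.*

*Proof.* Let $L\ge2$ and $L'\le L$. Apply Lemma D.1 to every cut of $\sqrt{P_{L'}}$, with $\theta=a/2$ and $\delta=1/L$.

If the matrices at the cuts of a tensor have rank-$R$ approximations with errors $\delta_t$, then one tensor has rank at most $R$ at all cuts and squared error at most $\sum_t\delta_t^2$ (Oseledets, 2011, Theorem 2.2). This gives a tensor $\Psi$ with $R=O(\log L)^{2m}$ and $\|\Psi-\sqrt{P_{L'}}\|_2^2\le1/L$.

Let $Q$ be the equal mixture of $\Psi^2/\|\Psi\|_2^2$ and the uniform distribution. Its rank is at most $R^2+1$. We have $Q\ge P_{L'}/32$ outside a set of $P_{L'}$-probability at most $4/L$, and $P_{L'}/Q\le2|\Sigma|^L$ everywhere. Hence $\mathbf E_{P_{L'}}\log^+(P_{L'}/Q)\lesssim1$.

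Cut the $N$ positions into $\lceil N/L\rceil$ blocks, and let $q$ be the product of these mixtures. By Eqs. (1) and (2), $P_N$ is at most the product of the block distributions $P_{L'}$ times a factor $C$ per block. Each block marginal is also at most $CP_{L'}$. Therefore $\mathrm{KL}(P_N\|q)\lesssim1+N/L$.

For large $d$, take $L=\lfloor e^{cd^{1/(4m)}}\rfloor$. For bounded $d$, use the uniform distribution. □

## E Proofs of the theorems

*Proof of Theorem 4.1.* Suppose $a\ell\in\mathbb Z$. Take
$$q(w)\propto\sum_{|v|=|v'|=k_0}F(vwv')^a .$$
Its rank is bounded by Lemma C.2, and $q\asymp P_N$ by Eq. (4). This proves part 1.

Suppose $a\ell\notin\mathbb Z$. The upper bound is Lemma D.2. By Lemmas C.3 and B.2, for large $d$ and some $L=d^{O(1)}$,
$$(F(xy)^a)_{|x|,|y|\le L}\ \text{ is not within }\ e^{-d^C}\ \text{ of rank }d.\tag{11}$$
For $N\ge L^2$, Lemma A.2 gives $(\operatorname{Loss}_N(a,d)+1)/N\ge e^{-d^C}$. For smaller $N$ the claimed bound is trivial. Small $d\ge2$ follow by monotonicity after enlarging $C$. This proves part 2.

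If $p$ is generated by an unambiguous HMM $(\pi',U_\sigma)$, then
$$p(w)^a\asymp\pi'^{\langle a\rangle}U_{\sigma_1}^{\langle a\rangle}\cdots U_{\sigma_N}^{\langle a\rangle}\mathbf 1.$$
So every $a$ has bounded loss at bounded rank, and part 2 forces $\ell=0$.

Conversely, let $\ell=0$. By Lemma C.2, the function equal to $1/F$ on the support of $F$ and zero elsewhere has finite Hankel rank. By Bell and Smertnig (2021, Theorem 1.2), $F$ is computed by a real weighted automaton with at most one accepting path per string. Take absolute values of its weights and delete states on no accepting path.

Call the resulting matrices $U_\sigma$. Any two states are joined by at most one path with a given label. Eqs. (1) and (4) give $\|U_w\|\asymp p(w)$, so $\sum_\sigma U_\sigma$ has spectral radius one.

Restrict to an irreducible block of spectral radius one and conjugate by its Perron vector. This gives a stationary unambiguous HMM $p'$ with $p'\lesssim p$. A stationary measure that is absolutely continuous with respect to an ergodic one equals it. Hence $p'=p$. □

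*Proof of Theorem 4.2.* Take $T_s=\rho\beta\alpha$, and define the vector $\phi_\xi=p(\xi)^{a/2}$. We have $\Omega^{\langle a\rangle}\lesssim\phi\phi^\top$ entrywise, $\|\phi\|_2^2=Z_N$ and $\phi^\top\Omega^{\langle a\rangle}\phi=Z_{2N}$. Hence
$$\sigma_1\asymp\|\Omega^{\langle a\rangle}\|_F\asymp Z_N.$$
Lemma D.1 now gives the upper bound on $\sigma_{d+1}/\sigma_1$.

Suppose $a\ell\in\mathbb Z$. The rows and columns whose strings contain $s$ form a rescaled submatrix of the Hankel matrix of $F^a$, possibly with repetitions. This part has bounded rank by Lemma C.2.

By Eqs. (1) and (2), a prefix $\xi$ has $P_N$-probability $\asymp p(\xi)^a/Z_{|\xi|}$. Given any prefix, $s$ therefore occurs within the next $k_0+|s|$ positions with probability at least $c$. So strings avoiding $s$ have probability $O(e^{-cN})$. Their rows and columns have Frobenius norm $O(e^{-cN}Z_N)$, which proves the first claim.

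Suppose $a\ell\notin\mathbb Z$. For $|x|,|y|\le L$, let $\phi^x$ be the restriction of $\phi$ to strings ending in $sx$, and $\tilde\phi^y$ its restriction to strings starting with $ys$. Then
$$(\phi^x)^\top\Omega^{\langle a\rangle}\tilde\phi^y=\rho^{2a}F(xy)^a\sum_{|x'|=N-|sx|}(\pi T_{x'}\beta)^a\sum_{|y'|=N-|ys|}(\alpha T_{y'}\mathbf 1)^a.$$
Each sum is at least $C^{-L}Z_N$ when $N\ge L+|s|+k_0$. Replacing $\Omega^{\langle a\rangle}$ by its rank-$d$ truncation changes the left side by at most $\sigma_{d+1}Z_N$. So $(F(xy)^a)_{|x|,|y|\le L}$ is within $C^L\sigma_{d+1}/\sigma_1$ of rank $d$, and (11) gives the lower bound. □
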